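# Continuous-Time Mean-Variance Portfolio Selection with Delayed and Decentralized Information: A Partition Function Framework

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a market with deterministic coefficients, the continuous-time capital market line has slope $k$ given by $1+k^2=\exp\int_0^T\rho(t)\,dt$. The portfolio attaining it makes every position react at once to every price. We ask what remains of this formula when each position may depend only on a prescribed, otherwise arbitrary, set of past returns. For uncorrelated stocks we show that $1+k^2$ is the partition function of a hard-core gas of points in time, and we give the efficient portfolios. For correlated stocks $1+k^2$ lies between two such partition functions. Two problems with constant coefficients are then treated under arbitrary nondegenerate correlation. With a separate execution delay for each stock, the frontier is found in closed form for every horizon. For a network of trading desks, each watching some of the stocks, the exponential growth rate of $1+k^2$ is that of the best group of desks that all watch one another's stocks.

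**Key Words.** Mean-variance, Efficient frontier, Information structure, Execution delay, Decentralized control, Wiener chaos.

**AMS Classification.** Primary 91G10, Secondary 93E20, 93A14.

## 1. Introduction

Zhou and Li [17] solved the continuous-time mean-variance problem with deterministic coefficients by embedding it into a stochastic linear-quadratic (LQ) problem, following the multiperiod work of Li and Ng [10]. Their frontier is a straight line in the mean–standard-deviation plane. Its slope $k$, the price of risk, satisfies
$$1+k^2=e^{\int_0^T\rho(t)\,dt},\tag{1.1}$$
where $\rho$ is the squared instantaneous Sharpe ratio of the market. An investor who fixes all positions in advance obtains only $1+\int_0^T\rho\,dt$. The rest of the exponential is earned by a feedback law in which the amount held in each stock responds to the current total wealth.

This law demands a great deal of information. In a single-period model a fund can assign positions to separate desks at no loss. To reach (1.1) by that law, each desk must know the gains of all the others, without delay and without forgetting. It is therefore natural to ask which part of the exponential survives when we specify who knows what, and when.

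Decentralized investment was studied by Sharpe [14] and by van Binsbergen, Brandt, and Koijen [16], with emphasis on diversification and on the managers' objectives. With a common objective and different information, one has a team problem in the sense of Radner [12]. For diffusions, Charalambous and Ahmed [1] derive team-optimal strategies from a maximum principle. Quadratic hedging under a single subfiltration is treated by Mania, Tevzadze, and Toronjadze [11], and Dolinsky [2] solves an exponential utility problem with one observation delay in a Gaussian market.

The closest work we know is that of Lefebvre and Miller [9] on mean-variance selection with an execution delay. For one stock they obtain Riccati partial differential equations, prove solvability under an upper bound on the horizon, and compute the solution by deep learning. They also study numerically two correlated stocks, one of which is delayed.

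Our approach uses no Riccati equation. Regard the $n$th term in the series of (1.1) as an integral over sets of $n$ trades. We show that, for uncorrelated stocks, a set of trades keeps its contribution exactly when *each trade in it may use the returns of all the earlier ones*. No recall or nesting of information is assumed. For correlated stocks the same rule gives upper and lower bounds (Theorem 4.1).

The rule is again exact, for any correlation, when the desks observe the whole market over nested sets of dates (Theorem 5.1). For constant coefficients and no orders pending at time zero, this solves the execution delay problem explicitly for any number of stocks, any delays, and any horizon (Theorem 5.2). That includes both portfolio problems of [9] when no orders are pending.

For networks of desks with correlated stocks, the two bounds generally grow at different rates. A second construction determines the true rate when the coefficients are constant (Theorem 6.1). In particular, for a symmetric network and almost every vector of appreciation rates, a single clique of desks achieves the price of risk of the whole fund up to a relative error that is exponentially small in the horizon.

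Section 2 formulates the model, and Section 3 reduces it to an auxiliary problem. Section 4 treats general information structures. Sections 5 and 6 deal with delays and networks, respectively, and Section 7 concludes.

## 2. Problem Formulation

Let $W$ be an $m$-dimensional Brownian motion with its augmented natural filtration $\{\mathcal F_t\}$. There are a bond with interest rate $r(t)$ and $m$ stocks with appreciation rates $b_i(t)$ and $m\times m$ volatility matrix $\sigma(t)$, whose rows are $\sigma_i(t)$. Throughout, these coefficients are deterministic, measurable, and bounded, and
$$\Sigma(t)\equiv\sigma(t)\sigma(t)'\ge\delta I\quad\text{for some }\delta>0.$$

**Notation.** We write $B$ for the column vector with entries $B_i=b_i-r$, and set
$$\theta=\sigma^{-1}B,\qquad \rho=|\theta|^2,\qquad dM=\sigma\,dW,\qquad dR=B\,dt+dM,$$
with $M(0)=R(0)=0$. Thus $R_i$ is the cumulative excess return of stock $i$. For $C\subseteq\{1,\dots,m\}$, let $\rho_C=B_C'(\Sigma_{CC})^{-1}B_C$, with $\rho_\emptyset=0$. The stochastic exponential is denoted by $\mathcal E$.

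A *site* is a pair $e=(t,i)$ in $\mathcal S=[0,T]\times\{1,\dots,m\}$. Integration over sites means integration in $t$ and summation over $i$. We write $B(e)$ for $B_i(t)$, and similarly for other vector functions. For a Borel set $I\subseteq\mathcal S$, let $\mathcal F(I)$ be the completed $\sigma$-field generated by the integrals $\int\varphi'dR$ with deterministic $\varphi\in L^2(\mathcal S)$ vanishing outside $I$.

**Definition 2.1.** An *information structure* consists of a Borel set $\mathcal T\subseteq\mathcal S$ and a Borel relation $\prec$ on $\mathcal S$ such that $(s,j)\prec(t,i)$ implies $s<t$. Put $I_e=\{f:f\prec e\}$. A portfolio $u\in L^2_{\mathcal F}(0,T;\mathbb R^m)$ is *admissible* if it vanishes outside $\mathcal T$ and $u(e)$ is $\mathcal F(I_e)$-measurable for almost every $e\in\mathcal T$.

Here $u_i(t)$ is the amount of money in stock $i$, and $(s,j)\prec(t,i)$ says that it may depend on the return $dR_j(s)$. The set $\mathcal T$ specifies where trading is allowed, and equals $\mathcal S$ unless stated otherwise. The relation need not be transitive. Desks observe returns only: they have no further access to wealth or to one another's positions.

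The wealth satisfies $dx=rx\,dt+u'dR$ with $x(0)=x_0$. Setting $\pi(t)=e^{\int_t^Tr}u(t)$, which does not affect admissibility, we have
$$x(T)=x_0e^{\int_0^Tr}+G(\pi),\qquad G(\pi)=\int_0^T\pi'dR.$$
Let $\mathcal G$ be the linear space of gains $G(\pi)$ with $\pi$ admissible.

**Definition 2.2.** An admissible portfolio is *efficient* if no admissible portfolio has at least its mean $Ex(T)$ and at most its variance $\operatorname{Var}x(T)$, with one of the comparisons strict.

## 3. Reduction to an Auxiliary Problem

As in [10] and [17], we pass to a problem with a quadratic cost. After scaling, it is
$$\frac1\Lambda\equiv\inf_{G\in\mathcal G}E(1-G)^2.\tag{3.1}$$
Call $D\in L^2$ a *pricing density* if $ED=1$ and $E[DG]=0$ for all $G\in\mathcal G$. It need not be positive. If $D(t)$ is a square-integrable martingale with $dD=\zeta'dW$, then
$$E[D(T)G(\pi)]=\sum_i\int_0^TE\big[\pi_i(t)\{B_i(t)D(t)+\sigma_i(t)\zeta(t)\}\big]dt.\tag{3.2}$$
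In particular, $\mathcal E(-\int\theta'dW)(T)$ is a pricing density, so $1\notin\mathcal G$.

The next lemma is the usual duality between Sharpe ratios and pricing densities; see [5] and [13].

**Lemma 3.1.** *The space $\mathcal G$ is closed in $L^2$, and (3.1) has a unique optimal portfolio $\bar\pi$. The efficient portfolios are $u(t)=c\,e^{-\int_t^Tr}\bar\pi(t)$, $c\ge0$, and the efficient frontier is*
$$Ex(T)=x_0e^{\int_0^Tr}+k\sqrt{\operatorname{Var}x(T)},\qquad 1+k^2=\Lambda.\tag{3.3}$$
*Moreover:*

(i) *If $Y\in c+\mathcal G$ for a constant $c$, then $c^2\le\Lambda EY^2$.*

(ii) *If $D$ is a pricing density, then $\Lambda\le ED^2$. If also $D\in\mathbb R+\mathcal G$, then $\Lambda=ED^2$ and $G(\bar\pi)=1-D/\Lambda$.*

*Proof.* For $G_t=\int_0^t\pi'dR$, Itô's formula gives
$$\frac d{dt}EG_t^2=E\big[2G_t\pi'B+|\sigma'\pi|^2\big]\ge\tfrac12E|\sigma'\pi|^2-2\rho EG_t^2.$$
Hence $EG(\pi)^2\ge\frac\delta2e^{-2\int_0^T\rho}E\int_0^T|\pi|^2dt$. So the bounded linear map $\pi\mapsto G(\pi)$ is an isomorphism onto its range. The admissible portfolios form a closed subspace, and therefore $\mathcal G$ is closed.

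Let $\bar G=G(\bar\pi)$ be the projection of $1$ onto $\mathcal G$. Then $E(1-\bar G)=E(1-\bar G)^2=1/\Lambda>0$. Thus $\bar D=\Lambda(1-\bar G)$ is a pricing density with variance $\Lambda-1$, and for $G\in\mathcal G$,
$$EG=-\operatorname{Cov}(\bar D,G)\le\sqrt{\Lambda-1}\,\sqrt{\operatorname{Var}G}.$$
If $\Lambda>1$, equality holds exactly for $G=c\bar G$ with $c\ge0$. If $\Lambda=1$, all gains have mean zero and only $\bar\pi=0$ is efficient. This proves (3.3).

Assertion (i) is the definition of $\Lambda$. The inequality in (ii) follows from $E[D(1-\bar G)]=1$ and the Cauchy–Schwarz inequality. If $D\in\mathbb R+\mathcal G$, then $D-\bar D$ both belongs and is orthogonal to $\mathbb R+\mathcal G$, so it vanishes. $\square$

## 4. Solution for General Information Structures

Let $\mathcal S_n$ be the set of $n$-tuples of sites $e_q=(t_q,i_q)$ with $t_1<\dots<t_n$. We identify such a tuple with the set of its entries.

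**Definition 4.1.** A tuple in $\mathcal S_n$ is *coordinated* if its sites lie in $\mathcal T$ and $e_p\prec e_q$ whenever $p<q$. Let $\mathcal C_n$ be the set of these tuples. For a bounded measurable $a\ge0$ on $\mathcal S$, define
$$\Xi(a)=1+\sum_{n\ge1}\int_{\mathcal C_n}a(e_1)\cdots a(e_n)\,de_1\cdots de_n.\tag{4.1}$$

This is the partition function of a gas with activity $a$, in which two points exclude each other if the later one cannot see the earlier one. Equivalently,
$$\Xi(a)=e^{\int_{\mathcal T}a}\;P\{\text{a Poisson process on }\mathcal T\text{ with intensity }a\text{ is coordinated}\}.\tag{4.2}$$
We also need the partition function with prescribed points,
$$\Xi(a;e_1,\dots,e_l)=\sum_{n\ge0}\int_{\mathcal S_n}\mathbf 1\big\{\{e_1,\dots,e_l,f_1,\dots,f_n\}\text{ is coordinated}\big\}\prod_qa(f_q)\,df.$$

For $\varphi\in L^2(\mathcal S_n)$, let $J_n^M(\varphi)$ be the iterated Itô integral of $\varphi$ against $dM_{i_1}(t_1)\cdots dM_{i_n}(t_n)$, summed over the indices. Integrals of order zero are constants. Define $J_n^R$ and $J_n^N$ in the same way, where $dN=\Sigma^{-1}dM$.

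**Theorem 4.1.** *Consider an arbitrary information structure.*

(a) *Let $\Delta^-(t)\le\Sigma(t)\le\Delta^+(t)$, where $\Delta^\pm$ are diagonal matrices whose entries $\Delta_i^\pm$ are measurable, positive, bounded, and bounded away from zero. Put $a^\pm(t,i)=B_i(t)^2/\Delta_i^\pm(t)$. Then*
$$\Xi(a^+)\le\Lambda\le\Xi(a^-).\tag{4.3}$$

(b) *Suppose that $\Sigma$ is diagonal. Put $\beta_i=B_i/\Sigma_{ii}$ and $a_i=B_i^2/\Sigma_{ii}$. Then $\Lambda=\Xi(a)$, and for $e=(t,i)$,*
$$\bar\pi(e)=\frac{\beta(e)}{\Xi(a)}\sum_{l\ge0}(-1)^lJ_l^R\Big(\Xi(a;e_1,\dots,e_l,e)\prod_{q=1}^l\beta(e_q)\mathbf 1_{\{t_q<t\}}\Big).\tag{4.4}$$

We use the following standard facts on Wiener chaos; see [6] and [7, Chapters 2, 4, and 7]. Every variable in $L^2(\mathcal F_T)$ has a unique expansion $\sum_nJ_n^M(\varphi_n)$. It is $\mathcal F(I)$-measurable if and only if each $\varphi_n$ vanishes almost everywhere outside $I^n$. Integrals against $M$ or $N$ of different orders are orthogonal. Regarding a kernel as a function of the times with values in $(\mathbb R^m)^{\otimes n}$, we have
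$$E J_n^M(\varphi)^2=\int\varphi'\Big(\bigotimes_q\Sigma(t_q)\Big)\varphi\,dt,\qquad
E J_n^N(\varphi)^2=\int\varphi'\Big(\bigotimes_q\Sigma(t_q)^{-1}\Big)\varphi\,dt.\tag{4.5}$$
Since $d\langle M_i,N_j\rangle=\delta_{ij}\,dt$, we also have
$$E[J_n^M(\varphi)J_n^N(\psi)]=\int_{\mathcal S_n}\varphi\psi.\tag{4.6}$$
Finally, iterating the bound $E(\int_0^t\pi'dR)^2\le K E\int_0^t|\pi|^2ds$ gives
$$EJ_n^R(\varphi)^2\le K^n\|\varphi\|^2_{L^2(\mathcal S_n)}.\tag{4.7}$$

**Lemma 4.2.** *If $n\ge1$ and $\varphi\in L^2(\mathcal S_n)$ vanishes outside $\mathcal C_n$, then*
$$J_n^M(\varphi)\in(-1)^n\int_{\mathcal C_n}\varphi\prod_qB(e_q)\,de+\mathcal G.$$

*Proof.* For $A\subseteq\{1,\dots,n\}$, let $\varphi_A$ be obtained by integrating each variable $e_q$, $q\notin A$, against $-B(e_q)\,de_q$. Then
$$J_n^M(\varphi)=\sum_AJ_{|A|}^R(\varphi_A).\tag{4.8}$$
Indeed, for the indicator of a product of disjoint ordered time intervals with fixed indices, this is the expansion of a product of increments of $M=R-\int B\,dt$. Such indicators are total in $L^2(\mathcal S_n)$, and both sides are continuous in $\varphi$.

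The term $A=\emptyset$ is the stated constant. A subset of a coordinated set is coordinated, so $\varphi_A$ vanishes outside $\mathcal C_{|A|}$. For $A\neq\emptyset$ we have $J_{|A|}^R(\varphi_A)=G(\pi)$ with $\pi(e)=J_{|A|-1}^R(\varphi_A(\cdot,e))$. This vanishes for $e\notin\mathcal T$, and its kernel involves only sites in $I_e$. Expanding $dR=dM+B\,dt$ shows that the same is true of its $M$-kernels. Hence $\pi$ is admissible. $\square$

*Proof of Theorem 4.1.* For the lower bound, put $\beta^+_i=B_i/\Delta_i^+$ and
$$Y=1+\sum_{n\ge1}(-1)^nJ_n^M\Big(\mathbf 1_{\mathcal C_n}\prod_q\beta^+(e_q)\Big).$$
Tensor products preserve the order of nonnegative definite matrices. Thus (4.5) shows that the series converges and that $EY^2\le\Xi(a^+)$. Lemma 4.2 and the closedness of $\mathcal G$ give $Y\in\Xi(a^+)+\mathcal G$. By Lemma 3.1(i), $\Xi(a^+)\le\Lambda$.

For the upper bound, let $\psi_n=(-1)^n\mathbf 1_{\mathcal C_n}\prod_qB(e_q)$, with $\psi_0=1$, and set
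$$D(t)=1+\sum_{n\ge1}J_n^N(\psi_n\mathbf 1_{\{t_n<t\}}).$$
By (4.5), this is a square-integrable martingale with $ED(T)^2\le\Xi(a^-)$. For $e\in\mathcal T$, a tuple $(e_1,\dots,e_n,e)$ is coordinated exactly when $(e_1,\dots,e_n)$ is coordinated and lies in $I_e^n$. Therefore $dD=\xi'dN$, where
$$\xi(e)=-B(e)\sum_{n\ge0}J_n^N(\psi_n\mathbf 1_{I_e^n}),\qquad e\in\mathcal T.$$
In the notation of (3.2), $\sigma\zeta=\xi$. For $e=(t,i)\in\mathcal T$,
$$B(e)D(t)+\xi(e)=B(e)\sum_{n\ge1}J_n^N\big(\psi_n\mathbf 1_{\{t_n<t\}}(1-\mathbf 1_{I_e^n})\big).$$
These $N$-kernels vanish on $I_e^n$, whereas the $M$-kernels of an admissible $\pi(e)$ vanish outside $I_e^n$. By (4.6) and (3.2), $D(T)$ is a pricing density. Lemma 3.1(ii) now proves (a).

If $\Sigma$ is diagonal, take $\Delta^\pm=\Sigma$. Then $\Lambda=\Xi(a)$ and $Y=D(T)$, so $G(\bar\pi)=1-Y/\Lambda$. Apply (4.8) to each term of $Y$ and collect the integrals of equal order. This gives
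$$Y=\Xi(a)+\sum_{l\ge1}(-1)^lJ_l^R\Big(\Xi(a;e_1,\dots,e_l)\prod_q\beta(e_q)\Big).$$
The rearrangement is justified by (4.7): the term with $l$ remaining and $n$ integrated variables has norm at most $K_1^{l+n}/(n!\sqrt{l!})$ for a constant $K_1$. Reading off the last integrand gives (4.4). $\square$

The kernels in (4.4) are, up to explicit factors, the correlation functions of the gas. With full information every tuple is coordinated. Then (4.1) becomes (1.1), and (4.4) becomes the feedback law $\bar\pi=\beta\,\mathcal E(-\int\beta'dR)$ of [17].

## 5. Efficient Frontier under Delays

Correlation can be removed when the desks differ only in the dates they observe.

**Theorem 5.1.** *Suppose that $I_{(t,i)}=A_i(t)\times\{1,\dots,m\}$ with $A_1(t)\supseteq\dots\supseteq A_m(t)$, and that $(t,i)\in\mathcal T$ implies $(t,j)\in\mathcal T$ for $j<i$. Then, whatever the correlations,*
$$\Lambda=\Xi(a),\qquad a_i(t)=\rho_{\{1,\dots,i\}}(t)-\rho_{\{1,\dots,i-1\}}(t).\tag{5.1}$$

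*Proof.* Let $\Sigma=LL'$ be the Cholesky factorization, with $L$ lower triangular. Both $L$ and $L^{-1}$ are measurable and bounded. Set
$$d\tilde R=L^{-1}dR,\qquad\tilde B=L^{-1}B,\qquad\tilde\pi=L'\pi.\tag{5.2}$$
The returns $\tilde R$ have identity covariance, and $\tilde\pi'd\tilde R=\pi'dR$. Since all stocks are observed on the same dates, $R$ and $\tilde R$ define the same fields $\mathcal F(I_e)$.

Each $\tilde\pi_i(t)$ is a deterministic combination of the $\pi_j(t)$ with $j\ge i$, and conversely. By the two hypotheses, $\pi$ is admissible if and only if $\tilde\pi$ is. Finally, triangularity gives $\tilde B_1^2+\dots+\tilde B_i^2=\rho_{\{1,\dots,i\}}$. Apply Theorem 4.1(b) to $\tilde R$. $\square$

For instance, suppose that the past is revealed only at dates $0=\tau_0<\dots<\tau_n=T$. A coordinated set then has at most one site per period, so
$$\Lambda=\prod_q\Big(1+\int_{\tau_{q-1}}^{\tau_q}\rho\,dt\Big).$$
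This is the product form familiar from [10].

Suppose instead that $\rho>0$ is constant and that positions may use only the returns of the last $h\le T$ units of time. A set is then coordinated when its time span is less than $h$. Conditioning on its last point gives
$$\Lambda=1+\int_0^T\rho e^{\rho\min(t,h)}dt=e^{\rho h}\{1+\rho(T-h)\}.$$
Thus forgetting the distant past destroys exponential growth. We show next that losing the recent past only lowers its rate.

Let an order in stock $i$ take time $d_i$ to be executed, and number the stocks so that $0\le d_1\le\dots\le d_m$. As in [9], an order specifies an amount of money. No orders are pending at time zero. Thus $u_i(t)=0$ for $t\le d_i$, and $u_i(t)$ is $\mathcal F_{t-d_i}$-measurable afterwards.

**Theorem 5.2.** *Let $B\neq0$ and $\sigma$ be constant, and let $a_i$ be as in (5.1). Define $H(t)=0$ for $t<0$, and*
$$H(t)=\sum_{n_1,\dots,n_m\ge0}\frac{a_1^{n_1}\cdots a_m^{n_m}}{n_1!\cdots n_m!}\Big(t-\sum_in_id_i\Big)_+^{n_1+\dots+n_m},\qquad t\ge0,\tag{5.3}$$
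*where the term with all $n_i=0$ equals one. Then, for every $T>0$, the frontier is (3.3) with $\Lambda=H(T)$. In the notation (5.2), the optimal portfolio is given by*
$$(L'\bar\pi)_i(t)=\tilde B_i\,\frac{H(T-t)}{H(T)}\,y(t-d_i),\tag{5.4}$$
*where $y=0$ at negative times and*
$$y(t)=H(t)-\sum_j\tilde B_j\int_0^tH(t-s)\,y(s-d_j)\,d\tilde R_j(s).\tag{5.5}$$
*If $\kappa$ is the positive root of $\kappa=\sum_ia_ie^{-\kappa d_i}$, then*
$$\lim_{T\to\infty}e^{-\kappa T}\Lambda=\Big(1+\sum_ia_id_ie^{-\kappa d_i}\Big)^{-1}.\tag{5.6}$$

*Proof.* Theorem 5.1 applies with $A_i(t)=[0,t-d_i)$. Put $t_0=0$. A tuple is coordinated exactly when $t_q-t_{q-1}>d_{i_q}$ for every $q$. For fixed indices $i_1,\dots,i_n$, the permitted times have volume $(T-\sum_qd_{i_q})_+^n/n!$. Summing over the indices gives $\Lambda=H(T)$.

Points inserted in different gaps of a coordinated tuple do not constrain each other. Hence, almost everywhere,
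$$\Xi(a;e_1,\dots,e_l)=H(T-t_l)\prod_{q=1}^lH(t_q-t_{q-1}-d_{i_q}).$$
Substituting this into (4.4) for the returns $\tilde R$ gives (5.4), with $y$ equal to the Picard series of (5.5). The series converges by (4.7). By Gronwall's inequality it is the only adapted solution with locally bounded second moment.

Conditioning on the first point yields
$$H(t)=1+\int_0^tH(t-s)g(s)\,ds,\qquad g(s)=\sum_ia_i\mathbf 1_{\{s>d_i\}}.$$
By the choice of $\kappa$, the function $p(s)=e^{-\kappa s}g(s)$ is a probability density. Its mean is $\mu=(1+\sum_ia_id_ie^{-\kappa d_i})/\kappa$. The renewal theorem [3, Section XI.1] states that the locally bounded solution of $f=z+f*p$ tends to $\mu^{-1}\int_0^\infty z$ when $z$ is directly Riemann integrable. Taking $f(t)=e^{-\kappa t}H(t)$ and $z(t)=e^{-\kappa t}$ gives (5.6). $\square$

Each stock thus enters only through the squared Sharpe ratio that it adds to the faster stocks, and one scalar process drives all the orders. For a single stock, (5.3) is the partition function of Tonks's gas of hard rods [15].

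## 6. Efficient Frontier of a Network of Desks

In this section $B$ and $\sigma$ are constant. Desk $i$ trades stock $i$ and observes the whole past of the stocks in a set $O_i\ni i$. Its information at time $t$ is $\mathcal F_t^i=\mathcal F([0,t)\times O_i)$. The network is *symmetric* if $j\in O_i$ implies $i\in O_j$. A *clique* is a set $C$, possibly empty, such that $C\subseteq O_i$ for every $i\in C$. Put
$$\rho^*=\max\{\rho_C:C\text{ is a clique}\}.$$

For uncorrelated stocks, Theorem 4.1 gives $\Lambda$ exactly. With correlation, a desk can partly infer the returns it does not see, and can hedge the positions of other desks. One might expect these effects to accumulate along the network and raise the growth rate above $\rho^*$. They do not.

**Theorem 6.1.** *Consider any network and any constant $B$ and $\sigma$ with $\Sigma>0$. There is a constant $K$, independent of $T$, such that the following hold for all $T>0$.*

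(a) *We have*
$$e^{\rho^*T}\le\Lambda\le K(1+T)^{2m}e^{\rho^*T}.$$

(b) *If the network is symmetric, or if only one clique attains $\rho^*$, then $\Lambda\le Ke^{\rho^*T}$.*

(c) *If both conditions hold, then for some $\lambda<\rho^*$ independent of $T$,*
$$0\le\Lambda-e^{\rho^*T}\le Ke^{\lambda T}.$$

Let $v_i=\sigma_i'$, and let $w_1,\dots,w_m$ be the dual basis, so that $v_i'w_j=\delta_{ij}$. For $S\subseteq\{1,\dots,m\}$, let $P_S$ be the orthogonal projection onto $V_S=\operatorname{span}\{v_i:i\in S\}$, and put $\theta_S=P_S\theta$. Then
$$|\theta_S|^2=\rho_S,\qquad v_i'\theta_S=B_i\quad(i\in S),\qquad w_j\perp V_S\quad(j\notin S).\tag{6.1}$$
For distinct sets $C_1,C_2$, the difference $\rho_{C_1}-\rho_{C_2}=\theta'(P_{C_1}-P_{C_2})\theta$ is a nonzero quadratic form. Hence the maximizing clique is unique for almost every $B$.

**Lemma 6.2.** *Let $dX=-(X\vartheta+\eta)'dW$, where $\vartheta\in\mathbb R^m$, $X(0)$ is constant, and $\eta$ is adapted with $E|\eta(t)|^2\le K(1+t)^pe^{\lambda t}$ for some $p,\lambda\ge0$. Put $\nu=\max(\lambda,|\vartheta|^2)$. Then*
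$$EX(t)^2\le K'(1+t)^{p+2}e^{\nu t}.$$
*If $p=0$ and $\lambda\ne|\vartheta|^2$, then $EX(t)^2\le K'e^{\nu t}$.*

*Proof.* For $f=EX^2$ and any positive function $\varepsilon$,
$$\dot f\le(1+\varepsilon)|\vartheta|^2f+(1+\varepsilon^{-1})E|\eta|^2.$$
Apply Gronwall's inequality. For the first bound at time $T$, take $\varepsilon=1/(1+T)$ on $[0,T]$. For the second, if $\lambda>|\vartheta|^2$, take a constant $\varepsilon$ with $(1+\varepsilon)|\vartheta|^2<\lambda$. If $\lambda<|\vartheta|^2$, take the integrable function $\varepsilon(t)=e^{-(|\vartheta|^2-\lambda)t/2}$. $\square$

*Proof of Theorem 6.1.* **Step 1: the lower bound.** Let $C$ be a maximizing clique, write $\theta_C=\sum_{i\in C}\gamma_iv_i$, and put $Z=\mathcal E(-\theta_C'W)$. The process
$$Y(t)=\mathcal E\Big(-\sum_{i\in C}\gamma_iR_i\Big)(t)=e^{-\rho^*t}Z(t)$$
is observed by every desk in $C$. Thus the portfolio with $\pi_i=\gamma_iY$ for $i\in C$, and zero otherwise, is admissible. It satisfies $Y(T)=1-G(\pi)$. Consequently
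$$Z(T)\in e^{\rho^*T}+\mathcal G,\qquad EZ(T)^2=e^{\rho^*T},\tag{6.2}$$
and Lemma 3.1(i) gives $\Lambda\ge e^{\rho^*T}$.

**Step 2: a pricing density.** For each $S\subseteq\{1,\dots,m\}$, define
$$c(S)=\{i\in S:S\subseteq O_i\},\qquad\alpha_j(S)=B_j-v_j'\theta_{c(S)}.$$
The set $c(S)$ is a clique, and $\alpha_j(S)=0$ for $j\in c(S)$. Define square-integrable martingales, recursively in $|S|$, by $D_\emptyset=1$ and, for $S\ne\emptyset$,
$$dD_S=-D_S\,\theta_{c(S)}'dW-\sum_{j\in c(S)}\alpha_j(S\setminus j)\,D_{S\setminus j}\,w_j'dW,\qquad D_S(0)=0.\tag{6.3}$$
The idea is that $D_S$ prices the stocks in $c(S)$ correctly. Any other desk that sees all of $S$ is corrected along its dual vector, and this correction is invisible to desks that do not watch its stock.

We claim that
$$E[D_S(t)\mid\mathcal F_t^i]=0\quad\text{whenever }S\not\subseteq O_i.\tag{6.4}$$
Let $\varphi$ be bounded, deterministic, and $V_{O_i}$-valued, and set $X=\mathcal E(\int\varphi'dW)$. The variables $X(t)$ are total in $L^2(\mathcal F_t^i)$. For $S\ne\emptyset$, the function $f_S(t)=E[D_S(t)X(t)]$ satisfies
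$$\dot f_S=-(\theta_{c(S)}'\varphi)f_S-\sum_{j\in c(S)}\alpha_j(S\setminus j)(w_j'\varphi)f_{S\setminus j},\qquad f_S(0)=0.$$
Suppose that $S\not\subseteq O_i$, and argue by induction on $|S|$. If $j\notin O_i$, then $w_j'\varphi=0$ by (6.1). If $j\in O_i$, then $S\setminus j\not\subseteq O_i$, so $f_{S\setminus j}=0$. The sum therefore vanishes, and $f_S=0$. This proves (6.4).

Now let $D=\sum_SD_S$. For $j\notin S$, we have $j\in c(S\cup\{j\})$ exactly when $S\subseteq O_j$. Hence $dD=\zeta'dW$ with
$$\zeta=-\sum_SD_S\Big(\theta_{c(S)}+\sum_{j\notin S:\,S\subseteq O_j}\alpha_j(S)w_j\Big).$$
It follows that
$$B_iD+v_i'\zeta=\sum_S\alpha_i(S)D_S-\sum_{S\subseteq O_i,\ i\notin S}\alpha_i(S)D_S=\sum_{S\not\subseteq O_i}\alpha_i(S)D_S.\tag{6.5}$$
The last equality holds because $i\in S\subseteq O_i$ implies $i\in c(S)$. By (6.4) and (3.2), $D(T)$ is a pricing density. Thus
$$\Lambda\le ED(T)^2\le2^m\sum_SED_S(T)^2.$$

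**Step 3: proof of (a) and (b).** Since $|\theta_{c(S)}|^2\le\rho^*$, Lemma 6.2 and induction give $ED_S(t)^2\le K(1+t)^{2|S|}e^{\rho^*t}$. This proves (a).

Suppose that the network is symmetric. If $S\setminus j$ is a clique and $j\in c(S)$, then $S$ is a clique. So, by induction, $D_S=0$ unless $S$ is a clique, in which case $c(S)=S$. For a clique $S$, the condition $\alpha_j(S\setminus j)\neq0$ implies $\theta_S\neq\theta_{S\setminus j}=P_{S\setminus j}\theta_S$, and hence $\rho_{S\setminus j}<\rho_S$. The second part of Lemma 6.2 now gives $ED_S(t)^2\le Ke^{\rho_St}$ by induction.

Suppose instead that $C$ is the only maximizing clique. Choose $\lambda<\rho^*$ strictly above the values of all other cliques. If $C\not\subseteq S$, then neither $S$ nor any subset $S_1$ of it has $c(S_1)=C$. Induction therefore gives $ED_S(t)^2\le Ke^{\lambda t}$ for these sets.

We now obtain $ED_S(t)^2\le Ke^{\rho^*t}$ for every $S$ by a second induction. If $c(S)=C$, none of the sets $S\setminus j$ in (6.3) contains $C$, so the source term has rate $\lambda<\rho^*=|\theta_{c(S)}|^2$. If $c(S)\ne C$, the source term is bounded at rate $\rho^*>|\theta_{c(S)}|^2$. The second part of Lemma 6.2 applies in both cases, and (b) follows.

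**Step 4: proof of (c).** We start the construction from $Z$ in place of $1$. Put
$$Z_j(t)=E[Z(t)\mid\mathcal F_t^j]=\mathcal E\big(-(P_{O_j}\theta_C)'W\big)(t).$$
For $j\notin C$ we have $|P_{O_j}\theta_C|^2<\rho^*$. Otherwise $\theta_C$ would lie in $V_C\cap V_{O_j}=V_{C\cap O_j}$, so the clique $C\cap O_j$ would attain $\rho^*$. Uniqueness would give $C\subseteq O_j$. By symmetry, $C\cup\{j\}$ would then be a second maximizing clique, a contradiction.

Define new processes for the singletons by
$$d\hat D_{\{j\}}=-\hat D_{\{j\}}\theta_{\{j\}}'dW-\alpha_j(C)Z_j\,w_j'dW,\qquad\hat D_{\{j\}}(0)=0,$$
and define $\hat D_S$ for $|S|\ge2$ by the recursion (6.3). Property (6.4) holds for these processes by the same proof, because the singleton case uses only $w_j'\varphi=0$ for $j\notin O_i$.

Let $\hat D=Z+\sum_{S\ne\emptyset}\hat D_S$, with $d\hat D=\hat\zeta'dW$. The computation (6.5) becomes
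$$B_i\hat D+v_i'\hat\zeta=\alpha_i(C)(Z-Z_i)+\sum_{S\not\subseteq O_i}\alpha_i(S)\hat D_S.$$
The right side has zero conditional expectation given $\mathcal F_t^i$. Hence $\hat D(T)$ is a pricing density.

As in Step 3, $\hat D_S=0$ unless $S$ is a clique. Also $\hat D_S=0$ for $S\subseteq C$, because $\alpha_j(C)=0$ for $j\in C$. Choose $\lambda<\rho^*$ strictly above $\rho_S$ for all cliques $S\ne C$, and above $|P_{O_j}\theta_C|^2$ for all $j\notin C$. Lemma 6.2 gives $E\hat D_S(t)^2\le Ke^{\lambda t}$ for every nonempty $S$.

By (6.2), $E[\hat D(T)Z(T)]=e^{\rho^*T}=EZ(T)^2$. Therefore
$$\Lambda\le E\hat D(T)^2=e^{\rho^*T}+E\{\hat D(T)-Z(T)\}^2\le e^{\rho^*T}+Ke^{\lambda T}.\qquad\square$$

The conclusions of (b) and (c) can fail without their hypotheses. Take two uncorrelated stocks with $O_1=\{1,2\}$ and $O_2=\{2\}$. In a coordinated set, all sites of stock 2 precede those of stock 1. By Theorem 4.1,
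$$\Lambda=\sum_{n\ge0}\frac{T^n}{n!}\sum_{l=0}^na_1^la_2^{n-l}.$$
For $a_1=a_2=a>0$ this is $(1+aT)e^{aT}$. For $a_1>a_2>0$ it is asymptotic to $e^{a_1T}a_1/(a_1-a_2)$.

For isolated desks the frontier is explicit at every horizon, under any correlation. The argument is a projection onto sums of single-stock payoffs, a problem related to the static option portfolios of Guasoni and Mayerhofer [4].

**Proposition 6.3.** *Suppose that $O_i=\{i\}$ for all $i$. Let $B^{\circ n}$ and $\Sigma^{\circ n}$ denote entrywise powers. Then*
$$\Lambda=1+\sum_{n\ge1}\frac{T^n}{n!}(B^{\circ n})'(\Sigma^{\circ n})^{-1}B^{\circ n}.\tag{6.6}$$

*Proof.* Every tuple involving only one stock is coordinated. By Lemma 4.2, the closed space $\mathbb R+\mathcal G$ contains each $L^2(\mathcal F_T^i)$, and so it equals their sum. Its $n$th chaos consists of the integrals against $W$ whose kernels take values in $\operatorname{span}\{v_i^{\otimes n}\}$.

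The projection of $\mathcal E(-\theta'W)(T)$ onto $\mathbb R+\mathcal G$ is a pricing density. Its second moment is $\Lambda$ by Lemma 3.1(ii). The $n$th kernel to be projected is $(-\theta)^{\otimes n}$, on a simplex of volume $T^n/n!$. The vectors $v_i^{\otimes n}$ are linearly independent, have Gram matrix $\Sigma^{\circ n}$, and have inner products $(-B_i)^n$ with this kernel. Formula (6.6) follows. $\square$

We close with the numerical example of [17]: $r=6\%$, $b=12\%$, $\sigma=15\%$, and $T=1$. There $k=0.4165$, and an expected return of 20% carries a standard deviation of 33.2%. With an execution delay of three months, (5.3) gives $k=0.3510$, and the standard deviation rises to 39.4%. The growth rate of $\Lambda$, however, falls only from $0.160$ to $0.154$.

Now take two such stocks with correlation $-1/2$, no delay, and $T=5$. A central manager obtains $k=4.85$, while (6.6) gives $k=1.99$ for two isolated desks. The growth rates of $\Lambda$ are $0.64$ and $0.16$. By Theorem 6.1, the lower rate does not improve when one desk watches the other's stock. The link must run in both directions.

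## 7. Concluding Remarks

We have studied how the exponential price of risk of [17] depends on the distribution of information. For uncorrelated stocks, and for correlated stocks observed over nested sets of dates, the fraction of $e^{\int\rho}$ that remains is the probability that a Poisson sample of trades is coordinated. For constant coefficients, this gives the complete solution under execution delays with no pending orders. For fixed networks with constant coefficients, the growth rate is that of the best clique under any nondegenerate correlation. Taking $\Sigma=I$ and $B_i=1$ shows that computing this rate contains the maximum clique problem, which is NP-hard [8].

For correlated stocks and a general information structure we have proved only the bounds (4.3). In particular, we have not determined the growth rate when correlated desks see their own stocks at once and the others with a delay. Random coefficients, and desks that can signal through their positions, also lie outside the present model.
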